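# Selectivity Functions of Convex Ranges are Learnable Down to Fractal Dimension d − 1, and No Further

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu et al. (SIGMOD 2022) proved that selectivity functions are learnable for query classes of finite VC-dimension, and gave convex polygons as a class for which they are not. Their hard instances are point masses. We determine how far this impossibility extends to data that is spread out, and what learning costs once it becomes possible.

Fix $d\ge2$ and $A>1$, and consider all data distributions on $[0,1]^d$ that give each cube of side $r$ mass at most $Ar^\kappa$. Over this family, the selectivities of convex ranges are learnable if and only if $\kappa\ge d-1$. For every $\kappa\in[d-1,d]$, we determine the agnostic sample complexity under square loss up to logarithmic factors. Its exponent falls from $2$ at $\kappa=d-1$ to $2-\frac1{d+1}$ at $\kappa=d-\frac12$, and is constant from there on. From this second threshold upward, arbitrary convex ranges cost no more than halfspaces, up to logarithmic factors.

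## 1 INTRODUCTION

This paper studies selectivity learning for a query class of infinite VC-dimension. The learner sees random queries labeled with their selectivities, and must predict the selectivity of a new query from the same workload. Hu et al. [12] showed that $\tilde O(\epsilon^{-\mathrm{VC}-3})$ training queries suffice for excess square loss $\epsilon$, where VC is the VC-dimension of the ranges. They also showed that no training size suffices for spatial queries such as

`SELECT * FROM T WHERE ST_Covers(:convex_polygon, location)`

when the number of vertices is unbounded. They asked for a theory covering such classes.

Their impossibility proof puts all the data at one point. A traditional way to quantify the spread of spatial data is its fractal dimension [4, 9]. We say that a distribution has *dimension at least $\kappa$* if every cube of side $r$ has mass at most $Ar^\kappa$, for a fixed constant $A>1$. For $\kappa=d$ this means bounded density. For $\kappa<d$, the data may concentrate on an unknown set of volume zero.

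**Our Contributions.** For convex ranges in $[0,1]^d$, with $d\ge 2$ fixed, we find three regimes. In each, the learner must succeed for all data of dimension at least $\kappa$ and all workloads.

- **$\kappa<d-1$.** Learning is impossible, even from exact selectivities.
- **$d-1\le\kappa\le d-\frac12$.** The optimal agnostic training size is $\tilde\Theta\big(\epsilon^{-2+\frac{2\alpha}{4\alpha+d-1}}\big)$, where $\alpha=\kappa-d+1$.
- **$d-\frac12\le\kappa\le d$.** The optimal agnostic training size is $\tilde\Theta\big(\epsilon^{-2+\frac1{d+1}}\big)$, the same as for halfspaces.

The first two lower bounds place the data on a stack of thin paraboloidal layers. Most of our work goes into showing that no other arrangement is substantially worse. The key step is a bound on the dimension of a linear space that approximates all convex sets under a fractal measure.

**Roadmap.** Section 2 states the main theorem and proves it from one approximation lemma. Section 3 proves that lemma, using a Fourier estimate from Appendix A. Section 4 discusses related work, and Section 5 concludes.

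## 2 LEARNABILITY OF CONVEX RANGES

Fix $d\ge2$, $A>1$ and $0<\kappa\le d$. The symbols $O,\Omega,\lesssim,\asymp$ hide constants that depend only on these parameters. A tilde also hides polylogarithmic factors, including those in $1/\delta$.

Let $X=[0,1]^d$, and let $\mathcal R$ be the set of compact convex subsets of $X$. Let $\mathscr D_\kappa$ be the set of Borel probability distributions $D$ on $X$ with
$$D(B)\le Ar^\kappa\quad\text{for every axis-parallel cube } B \text{ of side } r>0. \tag{1}$$
Write $s_D(R)=D(R)$ and $\mathcal S_\kappa=\{s_D: D\in\mathscr D_\kappa\}$. Both $\mathscr D_\kappa$ and $\mathcal S_\kappa$ are convex.

### 2.1 The Learning Framework

We use the agnostic model of [12]. The learner receives $n$ independent pairs $(R,w)$ from a distribution $Q$ on $\mathcal R\times[0,1]$, and returns a function $H:\mathcal R\to[0,1]$. Its loss is $\mathrm{er}_Q(H)=\mathbb E(H(R)-w)^2$. It *$(\epsilon,\delta)$-learns* if, for every $Q$, the excess loss $\mathrm{er}_Q(H)-\inf_{s\in\mathcal S_\kappa}\mathrm{er}_Q(s)$ is below $\epsilon$ with probability at least $1-\delta$. The class is *learnable* if a finite training size suffices for all $\epsilon,\delta>0$.

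Ranges $R_1,\dots,R_k$ are *$\gamma$-shattered* if there are numbers $t_i$ with the following property. For each $E\subseteq[k]$, some $D_E\in\mathscr D_\kappa$ satisfies $D_E(R_i)\ge t_i+\gamma$ for $i\in E$ and $D_E(R_i)\le t_i-\gamma$ for $i\notin E$. The supremum of such $k$ is the *fat-shattering dimension* $\mathrm{fat}(\gamma)$.

For $\kappa\ge d-1$, put
$$\alpha=\kappa-d+1,\qquad \lambda=\max\Big\{d,\ 1+\frac{d-1}{2\alpha}\Big\},\qquad p=\frac{2\lambda}{\lambda+1},$$
with $\lambda=\infty$ and $p=2$ when $\alpha=0$. Note that $1+p/2=2-1/(\lambda+1)$.

**Theorem 2.1.**

*(i) If $\kappa<d-1$, then $\mathcal S_\kappa$ is not learnable, even when all labels are exact selectivities.*

*(ii) If $\kappa\ge d-1$, then $\mathrm{fat}(\gamma)=\tilde\Theta(\gamma^{-p})$, and $\mathcal S_\kappa$ is learnable from $\tilde O(\epsilon^{-2+1/(\lambda+1)})$ training queries by a learner that outputs a member of $\mathcal S_\kappa$. For $\delta\le1/4$ and small $\epsilon$, every learner needs $\Omega(\epsilon^{-2+1/(\lambda+1)})$ training queries.*

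*The lower bounds hold when all queries are convex polytopes.*

**Remark.** The non-learnability statement in [12] is phrased for an arbitrary family of distributions, but its proof needs the family to contain point masses. Part (ii) shows that some such hypothesis is necessary. The training-size lower bound in (ii) uses noisy labels, as the agnostic model allows. We make no claim about running time.

### 2.2 Implications of Theorem 2.1

**Polygon Queries.** In the plane, the theorem gives the following training sizes, independently of the number of vertices.

| Data dimension | Optimal training size |
|---|---|
| $\kappa<1$ | not learnable |
| $1\le\kappa\le3/2$ | $\tilde\Theta(\epsilon^{-(6\kappa-4)/(4\kappa-3)})$ |
| $3/2\le\kappa\le2$ | $\tilde\Theta(\epsilon^{-5/3})$ |

For comparison, convex $v$-gons have VC-dimension $2v+1$, so the bound of [12], which allows arbitrary data, is $\tilde O(\epsilon^{-2v-4})$.

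**Linear Inequality Queries.** Halfspace selectivity functions lie in the closed convex hull of a class with $L_2$ covering numbers $O(r^{-2d})$, by the packing lemma [14, Ch. 5]. Their entropy is therefore $O(r^{-2d/(d+1)})$ [22, Thm. 2.6.9]. Fact (F2) and Lemma 2.9 below then give training size $\tilde\Theta(\epsilon^{-2+1/(d+1)})$ for halfspaces, for every $\kappa$. Thus convex ranges match halfspaces, up to logarithmic factors, exactly when $\kappa\ge d-\frac12$.

### 2.3 Proof of Theorem 2.1: Upper Bounds

We use two known facts about classes of $[0,1]$-valued functions.

- **(F1)** Under any probability measure, an $r$-separated subset of the class in $L_2$ has at most $(2/r)^{C\,\mathrm{fat}(cr)}$ elements, for $0<r<1$ and absolute constants $C,c>0$ [18].
- **(F2)** Suppose the class is convex, and the logarithms of these packing numbers are $\tilde O(r^{-p})$ uniformly over measures, with $0<p\le2$. Then minimizing the empirical square loss to within $1/n$ gives excess loss $\tilde O(n^{-2/(2+p)})$ with probability $1-\delta$. For $p<2$ this is the local Rademacher bound [3, 13]. For $p=2$ it follows from Dudley's entropy integral.

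It therefore suffices to prove $\mathrm{fat}(\gamma)=\tilde O(\gamma^{-p})$. Suppose that $R_1,\dots,R_k$ are $\gamma$-shattered. Comparing $E=\{i:y_i\ge0\}$ with its complement gives
$$\max_E\Big|\sum_i y_iD_E(R_i)\Big|\ \ge\ \gamma\|y\|_1\qquad\text{for all }y\in\mathbb R^k. \tag{2}$$
We will find a vector $y$ that makes the left side small.

Given a dyadic grid of half-open cells of side $r$, let $\tilde R_i$ be the union of the cells that meet $R_i$. Let $I(x)=(\mathbf 1_{\tilde R_i}(x))_{i\le k}$. Our main technical tool is the following lemma, proved in Section 3.

**Lemma 2.2.** *Let $\alpha>0$, $D\in\mathscr D_\kappa$ and $0<\xi\le1/2$. There is a linear space $V$ of functions on $X$, of dimension $O(\xi^{-\lambda}\log^2\frac1\xi)$, such that every $R\in\mathcal R$ has some $g\in V$ with $\int(\mathbf 1_R-g)^2dD=O(\xi\log\frac1\xi)$.*

The space $V$ depends on $D$. A minimax argument gives one random $y$ that works for all the distributions $D_E$ at once.

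**Lemma 2.3.** *If $\alpha>0$, then $\mathrm{fat}(\gamma)=\tilde O(\gamma^{-p})$.*

*Proof.* We may assume that $k$ is large. Take $r\asymp k^{-1/\alpha}$. The boundary of a convex subset of $X$ meets $O(r^{1-d})$ cells. So (1) gives $D(\tilde R_i\setminus R_i)\lesssim r^\alpha\lesssim1/k$ for all $D\in\mathscr D_\kappa$.

Let $D$ be a convex combination of the $D_E$. Apply Lemma 2.2 with $\xi=k^{-1/\lambda}\log^2k$. Since $\lambda\ge2$, we have $\dim V\le k/2$. We obtain $g_1,\dots,g_k\in V$ with
$$\int(\mathbf 1_{\tilde R_i}-g_i)^2dD\le\tau,\qquad \tau=O(k^{-1/\lambda}\log^3k).$$
The vectors $(g_i(x))_{i\le k}$ span a subspace of $\mathbb R^k$ of dimension at most $k/2$. The projector $\Pi$ onto its orthogonal complement satisfies
$$\int I(x)^{\top}\Pi I(x)\,dD(x)\le k\tau. \tag{3}$$
The left side is bilinear in $\Pi$ and $D$. By the minimax theorem, a single matrix $\Pi$ with $0\preceq\Pi\preceq\mathrm{Id}$ and $\operatorname{tr}\Pi\ge k/2$ satisfies (3) for every $D_E$.

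Draw $y\sim N(0,\Pi)$. Then $\mathbb E\|y\|_1\gtrsim\sum_i\sqrt{\Pi_{ii}}\ge k/2$. Let $Z$ be the maximum of $|\langle y,I(x)\rangle|/\sqrt{I(x)^\top\Pi I(x)}$ over those $x$ where the denominator is nonzero. At all other $x$, the numerator vanishes almost surely. Since $I$ takes $k^{O(1)}$ values, $\mathbb EZ\lesssim\sqrt{\log k}$.

By (2), (3) and Cauchy–Schwarz,
$$(\gamma-O(1/k))\|y\|_1\le Z\sqrt{k\tau}.$$
Taking expectations gives $\gamma\lesssim k^{-1/2-1/(2\lambda)}\log^2k=k^{-1/p}\log^2k$. ∎

When $\alpha=0$, a single convex boundary can carry constant mass, so no grid chosen in advance is fine enough. The next argument does not depend on the number of cells.

**Lemma 2.4.** *If $\alpha=0$, then $\mathrm{fat}(\gamma)=O(\gamma^{-2}\log\frac2\gamma)$.*

*Proof.* The ranges are closed, and there are finitely many $D_E$. So we can choose $r$ with $D_E(\tilde R_i\setminus R_i)\le\gamma/2$ for all $E$ and $i$. By convexity, $\tilde R_i$ meets each axis-parallel row of cells in consecutive cells. Its surface area is therefore $O(1)$.

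Draw $y$ uniformly from $\{\pm1\}^k$. Let $Y$ be the union of the cells on which $|\langle y,I(x)\rangle|>2\sqrt{k\ln k}$. By Hoeffding's inequality, a given cell belongs to $Y$ with probability at most $2k^{-2}$. Each cell facet on $\partial Y$ lies on some $\partial\tilde R_i$ and borders a cell of $Y$. Hence $\mathbb E\,\mathrm{area}(\partial Y)\lesssim1/k$. Fix a $y$ that meets this bound.

We now use the dyadic form of the boxing inequality [10]. Consider the maximal dyadic cubes that are more than half filled by $Y$. They cover $Y$. The parent of each is filled to a fraction between $2^{-d-1}$ and $1/2$. By the relative isoperimetric inequality, a parent of side $t$ contains area $\Omega(t^{d-1})$ of $\partial Y$ in its interior. The maximal parents are disjoint and cover $Y$. So (1), with $\kappa=d-1$, gives
$$D_E(Y)\lesssim\mathrm{area}(\partial Y)\lesssim1/k\qquad\text{for every }E.$$
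Since $|\langle y,I\rangle|\le k$ on $Y$, inequality (2) yields $\gamma k/2\le2\sqrt{k\ln k}+O(1)$. ∎

### 2.4 Proof of Theorem 2.1: Lower Bounds

Let $U$ be the uniform distribution on $X$, and note that $U(B)\le r^\kappa$ for cubes of side $r$. Suppose a probability distribution $\nu$ has $\nu(B)\lesssim r^\kappa$ for all $r\le1$. Then
$$(1-c_0)U+c_0\nu\in\mathscr D_\kappa \tag{4}$$
for a sufficiently small constant $c_0\in(0,1/2]$.

**Layers and chips.** Write points as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$. Fix integers $N\ge2$ and $1\le G\le N^2$. Let $u_j$ range over the centers of the $N^{d-1}$ cells of the regular grid on $[0,1]^{d-1}$. Put
$$\varphi(u)=\frac{|u|^2}{4d},\qquad\theta=\frac1{64dN^2},\qquad z_g=\frac14+\frac g{4G}\quad(0\le g<G).$$
*Layer* $g$ consists of the *chips*
$$C_{g,j}=\big\{(u,z):\ |u-u_j|\le\tfrac1{4N},\ \ 0\le z-z_g-\varphi(u)\le\theta\big\}.$$
Let $\nu_{g,j}$ be the uniform distribution on $C_{g,j}$. A cube $B$ of side $r\le1$ meets $O(1+rG)$ layers. Integrating first in $z$ gives
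$$\sum_j\nu_{g,j}(B)\lesssim(Nr)^{d-1}\min\{1,rN^2\}. \tag{5}$$

**Lemma 2.5.** *For every set $S$ of chips of layer $g$, there is a convex polytope $R\subseteq X$ that contains the chips of $S$ and all higher layers, misses every other chip, and has $U(R)\in[\frac18,\frac78]$.*

*Proof.* The function $\ell_j(u,z)=z-z_g-\varphi(u)+\varphi(u-u_j)$ is affine. Define $R\subseteq X$ by requiring $\ell_j\ge0$ if $C_{g,j}\in S$, and $\ell_j\ge3\theta$ otherwise.

On $C_{g,j}$ we have $0\le\ell_j\le2\theta$, and $\ell_{j'}\ge9\theta$ for $j'\ne j$. This settles layer $g$. Consecutive heights differ by $1/(4G)>3\theta$. So all constraints hold on higher layers, while $\ell_j<0$ on the $j$th chip of each lower layer.

Finally, $R$ contains $X\cap\{z\ge7/8\}$. A point with $z\le1/8$ violates the constraint of the nearest center $u_j$. ∎

**Lemma 2.6.** *If $\kappa<d-1$, then $\mathcal S_\kappa$ is not learnable from exact selectivities of polytopes.*

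*Proof.* Given $k$, take $G=1$ and $N=2^kM$, with $M$ large. Assign to each $E\subseteq[k]$ its own residue class of grid positions modulo $2^k$. Let $\nu_E$ be the average of the $M^{d-1}$ chip distributions in that class. Their centers form a grid of spacing $1/M$.

A cube of side $r\in[1/M,1]$ has $\nu_E$-mass $O(r^{d-1})=O(r^\kappa)$. A smaller cube meets $O(1)$ of these chips, so by (5),
$$\nu_E(B)\lesssim M^{1-d}\min\{1,Nr\}^{d-1}\le M^{1-d}(Nr)^\kappa=2^{k\kappa}M^{\kappa-d+1}r^\kappa.$$
For large $M$, the last expression is at most $r^\kappa$. Hence (4) gives distributions $D_E\in\mathscr D_\kappa$, with $c_0$ independent of $k$.

Let $R_i$ be the polytope that selects the classes with $i\in E$. Then
$$D_E(R_i)=(1-c_0)U(R_i)+c_0\mathbf 1[i\in E].$$
Given a training size $n$, take $k=2n$, the uniform workload on the $R_i$, and a uniformly random $E$. At least half of the ranges are unseen. Given the training set, each unseen selectivity is uniform on two values $c_0$ apart. The expected loss is thus at least $c_0^2/8$. So for some $E$, the loss is at least $c_0^2/16$ with probability at least $c_0^2/16$, whatever $n$ is. ∎

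For the quantitative bounds, fix a workload on $\mathcal R$ and let $\|\cdot\|$ be its $L_2$ norm. Let ham denote Hamming distance. Call functions $s_y\in\mathcal S_\kappa$, indexed by $y\in\{\pm1\}^k$, a *$(k,\gamma)$-hard family* if:

- on the workload, their values are bounded away from $0$ and $1$ by a constant;
- $\|s_y-s_{y'}\|^2\gtrsim\gamma^2\,\mathrm{ham}(y,y')/k$ for all $y,y'$;
- $\|s_y-s_{y'}\|^2\lesssim\gamma^2/k$ when $\mathrm{ham}(y,y')=1$.

**Lemma 2.7.** *If a $(k,\gamma)$-hard family exists, then $(c\gamma^2,\frac14)$-learning needs $\Omega(k/\gamma^2)$ queries, and $\mathrm{fat}(c\gamma)\gtrsim k/\log\frac2\gamma$, for a constant $c>0$.*

*Proof.* This is Assouad's argument [21]. Draw $y$ uniformly, and label each training range $R$ by a Bernoulli variable of mean $s_y(R)$. The excess loss of $H$ is then $\|H-s_y\|^2$.

For neighboring $y$ and $y'$, the KL divergence between the training sets is $O(n\gamma^2/k)$. If $n$ is at most a small multiple of $k/\gamma^2$, their total variation distance is at most $1/5$. Every estimator then errs on each bit of $y$ with probability at least $2/5$. Hence it errs on at least $k/10$ bits with probability at least $1/3$.

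Apply this to the $\hat y$ that minimizes $\|H-s_{\hat y}\|$. With probability at least $1/3$, we get $\|H-s_y\|\ge\frac12\|s_{\hat y}-s_y\|\gtrsim\gamma$.

For the second claim, the Gilbert–Varshamov bound gives $2^{\Omega(k)}$ functions $s_y$ that are $\Omega(\gamma)$-separated. Apply (F1). ∎

**Lemma 2.8.** *Let $0\le\alpha\le1/2$. For every power of two $N\ge2$, there is a $(k,\gamma)$-hard family on polytopes with $k\asymp N^{2\alpha+d-1}$ and $\gamma^2\asymp N^{-(4\alpha+d-1)}$.*

*Proof.* Let $G=\lceil N^{2\alpha}\rceil$, $P=N^{d-1}/2$ and $k=GP$. Pair up the chips of each layer, and label them $(g,j,\pm)$ for $j\in[P]$. Let $\nu_y$ spread mass $(1\pm y_{g,j})/(2k)$ uniformly on chip $(g,j,\pm)$. Every layer has mass $1/G$, regardless of $y$. By (5),
$$\nu_y(B)\lesssim\frac{1+rG}{G}\,r^{d-1}\min\{1,rN^2\}\le r^d+r^{d-1}\frac{(rN^2)^\alpha}{N^{2\alpha}}\le2r^\kappa.$$
Let $s_y$ be the selectivity function of the mixture (4).

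Let $W$ be a Hadamard matrix of order $P$. Let $R_{g,i}$ be the polytope of Lemma 2.5 that selects the chips $(g,j,W_{ij})$ for $j\in[P]$. Its selectivity lies in $[\frac1{16},\frac{15}{16}]$, and equals $\frac{c_0}{2k}\sum_jW_{ij}y_{g,j}$ plus a term independent of $y$. Under the uniform workload on these $k$ ranges, the identity $W^\top W=P\cdot\mathrm{Id}$ gives
$$\|s_y-s_{y'}\|^2=c_0^2\,\frac P{k^2}\cdot\frac{\mathrm{ham}(y,y')}k.$$
Take $\gamma^2=P/k^2$. ∎

**Lemma 2.9.** *For every $\kappa\le d$ and every small $r$, there is a $(k,\gamma)$-hard family on halfspaces with $k\asymp r^{-d}$ and $\gamma^2=r^{d+1}$.*

*Proof.* Let $o$ be the center of $X$. Pack $k\asymp r^{-d}$ disjoint balls of radius $r$, with centers $x_j$, into the ball of radius $1/4$ about $o$. Fix a nonzero smooth function $\zeta$ supported in the unit ball, with $\int\zeta=0$ and $|\zeta|\le\min\{\frac12,A-1\}$. Let $s_y$ come from the density $1+\sum_jy_j\zeta((x-x_j)/r)$, which satisfies (1).

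The workload is $\{x\in X:e\cdot(x-o)\le t\}$, where $e$ is a uniform unit vector and $t$ is uniform in $[-\frac14,\frac14]$. Each such range and its complement contain an open ball of radius $1/8$ inside $X$. This gives the first condition.

Flipping one sign changes a selectivity only if the hyperplane meets the corresponding ball. That has probability $O(r)$, and the change is $O(r^d)$. This gives the third condition.

For the second, let $b$ be the difference of two of the densities. The function $t\mapsto\int_{e\cdot(x-o)\le t}b$ vanishes for $|t|\ge1/4$, and its Fourier transform has modulus $|\hat b(\tau e)|/|\tau|$. By Plancherel's theorem and polar coordinates,
$$\|s_y-s_{y'}\|^2\asymp\int|\hat b(\omega)|^2|\omega|^{-d-1}d\omega.$$
Since $\|\nabla b\|_2\lesssim\|b\|_2/r$, at least half of $\int|\hat b|^2$ comes from frequencies $|\omega|\lesssim1/r$. So the right side is $\gtrsim r^{d+1}\|b\|_2^2\asymp r^{d+1}\mathrm{ham}(y,y')/k$. ∎

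Use Lemma 2.8 if $\alpha\le1/2$, and Lemma 2.9 otherwise. In both cases $k\asymp\gamma^{-p}$, and every small $\gamma$ is attained up to a constant factor. Lemma 2.7 gives training size $\Omega(\epsilon^{-1-p/2})$ and $\mathrm{fat}(\gamma)=\tilde\Omega(\gamma^{-p})$. To complete the proof of Theorem 2.1, it remains to prove Lemma 2.2.

## 3 APPROXIMATING CONVEX RANGES

Fix $\alpha>0$ and $D\in\mathscr D_\kappa$. We cover each convex boundary by thin plates, refined along a quadtree. The refinement rule must achieve two things. The final plates of any one boundary must carry little mass, and all boundaries together must use few distinct plates.

### 3.1 Plates

**Reduction to graphs.** For a convex set $K$ and a direction $e$,
$$\mathbf 1_K=\mathbf 1_{K+\mathbb R_{\ge0}e}+\mathbf 1_{K+\mathbb R_{\le0}e}-\mathbf 1_{K+\mathbb Re},$$
as one checks on each line parallel to $e$. Applying this in all coordinate directions writes $\mathbf 1_R$ as a signed sum of $3^d$ functions $\mathbf 1_{R+C}$. The cones $C$ do not depend on $R$, and each contains an orthant. It suffices to build one space for each $C$ and add these spaces.

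Fix $C$ and an orthant inside it. Rotate so that the diagonal of this orthant is the positive $z$-axis. Then scale and translate $X$ into $[0,1)^d$. Condition (1) still holds, with a different constant.

The cone $C$ now contains $\{z\ge L|u|\}$, where $L=\sqrt d$. So the closed convex set $R+C$ is empty, is all of $\mathbb R^d$, or equals $\{z\ge f(u)\}$ for a convex $L$-Lipschitz function $f$ on $\mathbb R^{d-1}$. We put the constant functions in $V$. We may then assume that the graph of $f$ meets $[0,1)^d$, so that $|f|=O(1)$ on $[0,1]^{d-1}$.

**Definition of plates.** Let $C_0$ be a large constant depending on $d$. A *plate* is a tuple $T=(q,\sigma,v,c)$, where:

- $q\subseteq[0,1)^{d-1}$ is a half-open dyadic cube, with side $\rho$, center $u_q$ and volume $|q|=\rho^{d-1}$;
- $\sigma\in[\rho,1]$ is a power of two, and $h=\rho\sigma\in[\rho^2,\rho]$ is the *thickness*;
- $v\in\sigma\mathbb Z^{d-1}$ and $c\in h\mathbb Z$, with $|v|,|c|\le C_0$.

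Its affine function is $a_T(u)=c+v\cdot(u-u_q)$. A plate $T'=(q',\sigma',v',c')$ *refines* $T$ if
$$q'\subseteq q,\qquad\sigma'\le\sigma,\qquad|v'-v|\le C_0\sigma,\qquad|c'-a_T(u_{q'})|\le C_0h.$$
Every plate refines $([0,1)^{d-1},1,0,0)$.

**Lemma 3.1.** *A plate of thickness $h$ has $O(K^d\log 2K)$ refinements with $h/h'<K$ if $K>1$, and none if $K\le1$.*

*Proof.* For given $\rho'$ and $\sigma'$, the number of choices of $q',v',c'$ is
$$O\big((\rho/\rho')^{d-1}(\sigma/\sigma')^{d-1}(h/h')\big)=O\big((h/h')^d\big).$$
We always have $h/h'=2^i$ with $i\ge0$, and at most $i+1$ pairs $(\rho',\sigma')$ give this ratio. Sum over $2^i<K$. ∎

**Lemma 3.2.** *For each $f$ as above, one can assign a plate $T_q$ to every dyadic cube $q$, with parameters $\rho_q,\sigma_q,h_q,v_q,c_q$ and affine function $a_q$, so that:*

*(a) $|f-a_q|\le C_0h_q$ on $q$, and $T_{q'}$ refines $T_q$ whenever $q'\subseteq q$;*

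*(b) $\sigma_q\ge\sigma_{\hat q}/4$, where $\hat q$ is the parent of $q$;*

*(c) $\sum_{q:\rho_q=\rho}\sigma_q|q|\lesssim\rho$ for every $\rho$.*

*Proof.* Let $w(q)\le2L$ be the diameter of the set of subgradients of $f$ at points of $q$. We first show that $\sum_{\rho_q=\rho}w(q)|q|\lesssim\rho$. Put
$$\Delta_q=\sum_{i=1}^{d-1}\big[f(u_q+2d\rho e_i)+f(u_q-2d\rho e_i)-2f(u_q)\big].$$
Subtract from $f$ a supporting affine function at $u_q$. The result is convex and nonnegative, and it is at most $\Delta_q$ at the points $u_q\pm2d\rho e_i$. The convex hull of these points contains the $\rho$-neighborhood of $q$. Hence the subgradients of the result on $q$ have norm at most $\Delta_q/\rho$, and $w(q)\le2\Delta_q/\rho$.

Along a row of cubes in direction $e_i$, the $i$th summand telescopes to $O(1)$ first differences, each of size $O(\rho)$. There are $\rho^{2-d}$ rows in each direction. So $\sum_q\Delta_q\lesssim\rho^{3-d}$, which proves the claim.

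Set $\sigma=1$ at the root. Elsewhere, let $\sigma_q$ be the least power of two that is at least
$$\max\{w(q)/(2L),\ \rho_q,\ \sigma_{\hat q}/4\}.$$
Then (b) holds, and $\sigma_q\le\sigma_{\hat q}$ by induction. Also $\sigma_q\le w(q)/L+\rho_q+\sigma_{\hat q}/4$. So the sums $S_j$ in (c), for $\rho=2^{-j}$, satisfy $S_j\le O(2^{-j})+S_{j-1}/4$. This proves (c).

Let $c_q$ be $f(u_q)$ rounded to $h_q\mathbb Z$. Let $v_q$ be a subgradient at $u_q$ rounded to $\sigma_q\mathbb Z^{d-1}$. All subgradients on $q$ are within $O(\sigma_q)$ of $v_q$, so $|f-a_q|\lesssim h_q$ on $q$. For $q'\subseteq q$, it follows that $|v_{q'}-v_q|\lesssim\sigma_q$ and $|c_{q'}-a_q(u_{q'})|\lesssim h_q$. These constants, and the bounds on $|v_q|$ and $|c_q|$, depend only on $d$. So (a) holds for large $C_0$. ∎

### 3.2 The Refinement Procedure

Let $\phi$ be the standard Gaussian density. For a function $\chi$ on $\mathbb R$, write $\chi_t(y)=t^{-1}\chi(y/t)$. Let $D_q$ be the restriction of $D$ to $q\times\mathbb R$, and define the smoothed density
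$$F_q(t,v,c)=\frac1{|q|}\int\phi_t\big(c+v\cdot(u-u_q)-z\big)\,dD_q(u,z)\ \ge 0.$$
For a plate $T=(q,\sigma,v,c)$, let $\beta_T$ be the oscillation (maximum minus minimum) of $F_q$ on
$$\Omega_T=\{(t,v',c'):\ h\le t\le8h,\ \ |v'-v|\le8C_0\sigma,\ \ |c'-c|\le8C_0h\}.$$
The *score* of $T$ is $b_T=\rho^2\beta_T$. It depends on $D$ and $T$, but not on $f$.

The score records how density changes when a plate is thinned, shifted or tilted over a fixed base. Changes caused by cutting up the base need not be recorded, because they average out.

**Lemma 3.3.** *Every plate has $\beta_T\lesssim h^{\alpha-1}$, and hence $b_T\lesssim\rho^{2\alpha}$. For every $\rho$,*
$$\sum_{T\text{ of side }\rho}b_T^d\ \lesssim\ \rho^{(2\alpha-1)(d-1)}.$$

The proof is in Appendix A. The last exponent changes sign at $\alpha=1/2$, which produces the second threshold.

*Proof of Lemma 2.2.* Let $\Lambda=\log(1/\xi)$.

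**The space.** Call a plate $T'$ *active* if $h'>\xi$, or if it refines a plate $T$ with $h/h'<b_T/\xi$. In the second case $b_T>\xi$, so $T$ has side $\rho\gtrsim\xi^{1/(2\alpha)}$. By Lemmas 3.1 and 3.3, the number of active plates is
$$\lesssim\ \xi^{-d}\Lambda\Big(1+\sum_{\text{dyadic }\rho\gtrsim\xi^{1/(2\alpha)}}\rho^{(2\alpha-1)(d-1)}\Big)\ \lesssim\ \xi^{-\lambda}\Lambda^2.$$
Indeed, the sum is $O(\Lambda)$ if $\alpha\ge1/2$, and $O(\xi^{d-\lambda})$ otherwise.

Let $V$ be spanned by the constants and the functions $\mathbf 1[u\in q,\ z\ge a_T(u)]$ for the following plates $T$:

- the $O(1)$ plates of side $1$;
- all refinements of an active plate whose thickness is at least one eighth of that plate's thickness.

By Lemma 3.1, $\dim V\lesssim\xi^{-\lambda}\Lambda^2$.

**The approximation.** Given $f$, take the plates $T_q$ of Lemma 3.2. Write $\beta_q$ and $b_q$ for their oscillations and scores, and put
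$$\eta_q=\frac{\xi}{\max\big\{1,\ \max_{q'\supseteq q}b_{q'}/h_{q'}\big\}}.$$
Starting at the root, split a cube $q$ into its children whenever $h_q>\eta_q$. By Lemma 3.2(a), the plate of every split cube is active.

For $q'\supseteq q$ we have $b_{q'}/h_{q'}\le\beta_{q'}\lesssim h_q^{\alpha-1}$. So $\eta_q\gtrsim\xi h_q^{1-\alpha}$, and a split cube has $\rho_q\ge h_q\gtrsim\xi^{1/\alpha}$. The tree therefore has depth $O(\Lambda)$. By Lemma 3.2(b), the function
$$g=\sum_{\text{leaves }q}\mathbf 1[u\in q,\ z\ge a_q(u)]$$
belongs to $V$.

**The error.** Put $m_q=|q|\,F_q(h_q,v_q,c_q)$. Over a leaf $q$, the $\{0,1\}$-valued functions $g$ and $\mathbf 1[z\ge f(u)]$ differ only where $|z-a_q(u)|\le C_0h_q$. On that set, $\phi_{h_q}(a_q(u)-z)\gtrsim1/h_q$. Hence
$$\int\big(g-\mathbf 1[z\ge f(u)]\big)^2dD\ \lesssim\sum_{\text{leaves}}h_qm_q\ \le\sum_{\text{leaves}}\eta_qm_q. \tag{6}$$

Consider one split of a cube $\hat q$ into children $q$. By additivity of the integral,
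$$\sum_q|q|\,F_q\big(h_{\hat q},v_{\hat q},a_{\hat q}(u_q)\big)=m_{\hat q}.$$
By Lemma 3.2(a,b), the argument of $F_q$ here lies in $\Omega_{T_q}$. So $m_q$ exceeds the corresponding summand by at most $|q|\beta_q$. The definition of $\eta_q$ gives $\eta_q\le\eta_{\hat q}$ and $\eta_q\beta_q\le\xi h_q/\rho_q^2=\xi\sigma_q/\rho_q$. Since the summands are nonnegative,
$$\sum_q\eta_qm_q\ \le\ \eta_{\hat q}m_{\hat q}+\xi\sum_q\frac{\sigma_q|q|}{\rho_q}.$$
By Lemma 3.2(c), the last term adds up to $O(\xi)$ over all splits on one level. At the root, $\eta m=O(\xi)$. So (6) is $O(\xi\Lambda)$. ∎

## 4 RELATED WORK

**Selectivity learning.** The closest work is that of Hu et al. [12], whose model and polygon example we start from. Wu et al. [23] extend their theory to signed measures and shifted workloads. Agarwal et al. [1] study the computation of a distribution that fits the training set. Shen, Panigrahi and Roy [19] bound online regret for arbitrary queries in terms of the size of a finite domain. For $\kappa>d-1$, learnability alone follows by gridding and standard finite-domain bounds. To our knowledge, the impossibility for all $\kappa<d-1$, the endpoint $\kappa=d-1$, and the optimal exponents for convex ranges are new. Fractal dimension entered spatial cost estimation through Faloutsos and Kamel [9] and Belussi and Faloutsos [4].

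**Discrepancy and entropy.** Inequality (2) is the known connection between shattering and discrepancy [17]. The minimax step of Lemma 2.3 follows the duality used for vector discrepancy [15]. Independently removable caps on a convex surface are classical [8]. Lemma 2.9 is a version of known halfspace lower bounds [2, 20], included because we need it for bounded densities.

**Harmonic analysis.** Condition (1) is Frostman's condition. The $L_2$ estimate in Appendix A is the standard energy estimate for projections [16], and related $L_p$ estimates appear in [7]. Plates of width $\rho$ and thickness $\rho^2$ have the scaling of curvelets [6]. Adaptive dyadic refinement goes back to Birman and Solomjak [5]. Scoring plates by changes in density is in the spirit of the high–low method of Guth, Solomon and Wang [11].

## 5 CONCLUSIONS AND FUTURE WORK

Over the families $\mathscr D_\kappa$, the non-learnability of convex ranges extends to every $\kappa<d-1$ and stops there. Above that point, layered paraboloids and smooth densities are the hardest instances, up to logarithmic factors. We have not determined those factors, or the dependence on $d$ and $A$. It also remains open whether an efficient algorithm attains the optimal training size, especially at $\kappa=d-1$.

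## REFERENCES

[1] P. K. Agarwal, R. Raychaudhury, S. Sintos, and J. Yang. 2024. Computing data distribution from query selectivities. In *ICDT*. arXiv:2401.06047.

[2] R. Alexander. 1990. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

[3] P. L. Bartlett, O. Bousquet, and S. Mendelson. 2005. Local Rademacher complexities. *Ann. Statist.* 33.

[4] A. Belussi and C. Faloutsos. 1995. Estimating the selectivity of spatial queries using the 'correlation' fractal dimension. In *VLDB*.

[5] M. Š. Birman and M. Z. Solomjak. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

[6] E. J. Candès and D. L. Donoho. 2004. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57.

[7] D. Dąbrowski, T. Orponen, and M. Villa. 2022. Integrability of orthogonal projections, and applications to Furstenberg sets. *Adv. Math.* 407.

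[8] R. M. Dudley. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

[9] C. Faloutsos and I. Kamel. 1994. Beyond uniformity and independence: Analysis of R-trees using the concept of fractal dimension. In *PODS*.

[10] W. Gustin. 1960. Boxing inequalities. *J. Math. Mech.* 9.

[11] L. Guth, N. Solomon, and H. Wang. 2019. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29.

[12] X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. 2022. Selectivity functions of range queries are learnable. In *SIGMOD*.

[13] V. Koltchinskii. 2006. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34.

[14] J. Matoušek. 1999. *Geometric Discrepancy*. Springer.

[15] J. Matoušek. 2013. The determinant bound for discrepancy is almost tight. *Proc. Amer. Math. Soc.* 141.

[16] P. Mattila. 2015. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press.

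[17] S. Mendelson. 2011. Discrepancy, chaining and subgaussian processes. *Ann. Probab.* 39.

[18] S. Mendelson and R. Vershynin. 2003. Entropy and the combinatorial dimension. *Invent. Math.* 152.

[19] F. Shen, D. Panigrahi, and S. Roy. 2026. Selectivity estimation for linear queries via online learning. arXiv:2607.02895.

[20] J. W. Siegel and J. Xu. 2024. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.

[21] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[22] A. W. van der Vaart and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

[23] P. Wu, H. Xu, R. Marcus, and Z. G. Ives. 2024. A practical theory of generalization in selectivity learning. arXiv:2409.07014.

## A SUPPLEMENTARY PROOFS FOR SECTION 3

Fix a dyadic cube $q$ of side $\rho$, and write $M_q=D(q\times\mathbb R)$. For $|v|\le9C_0$ and $t\le\rho$, the slab
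$$\{(u,z):\ u\in q,\ |c+v\cdot(u-u_q)-z|\le t\}$$
is covered by $O((\rho/t)^{d-1})$ cubes of side $t$. By (1),
$$D(\text{slab})\lesssim|q|\,t^\alpha. \tag{7}$$

**Lemma A.1.** *Let $\chi$ be a Schwartz function with $\int\chi=0$, and let $\nu$ be a signed measure with $|\nu|\le D_q$. For $t>0$, put $J(v,c)=\int\chi_t(c+v\cdot(u-u_q)-z)\,d\nu$. Then, with a constant that may depend on $\chi$,*
$$\int_{|v|\le9C_0}\int_{\mathbb R}|J|^d\,dc\,dv\ \lesssim\ |q|^{d-2}\,t^{\alpha(d-1)}M_q.$$

*Proof.* All norms of $J$ are taken over this domain. First suppose that $\hat\chi$ is supported in $\frac12\le|\tau|\le2$.

*Case $t\le\rho$.* Summing (7) over parallel slabs gives $\|J\|_\infty\lesssim|q|t^{\alpha-1}$. The Fourier transform of $J$ in $c$ has modulus $|\hat\chi(t\tau)|\,|\hat\nu(-\tau v,\tau)|$. The substitution $\omega=(-\tau v,\tau)$ has Jacobian $|\tau|^{d-1}\asymp t^{1-d}$, and $|\omega|\lesssim1/t$ on the support. Hence
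$$\|J\|_2^2\lesssim t^{d-1}\!\int e^{-t^2|\omega|^2}|\hat\nu(\omega)|^2d\omega\lesssim t^{-1}\!\iint e^{-|x-x'|^2/(4t^2)}\,dD_q(x)\,dD_q(x')\lesssim t^{\kappa-1}M_q,$$
where the last step uses (1). Now apply $\|J\|_d^d\le\|J\|_\infty^{d-2}\|J\|_2^2$ and the identity $(\alpha-1)(d-2)+\kappa-1=\alpha(d-1)$.

*Case $t>\rho$.* Summing (7) over slabs of width $\rho$ gives $\|J\|_\infty\lesssim|q|\rho^{\alpha-1}$. Also $\|J\|_1\lesssim M_q$. So
$$\|J\|_d^d\le\|J\|_\infty^{d-1}\|J\|_1\lesssim|q|^{d-2}\rho^{\alpha(d-1)}M_q,$$
which is at most the claimed bound.

For general $\chi$, take a smooth $\psi$ supported in $\frac12\le|\tau|\le2$, with $\sum_{j\in\mathbb Z}\psi(2^j\tau)=1$ for $\tau\ne0$. Define $\chi^j$ by $\widehat{\chi^j}(\tau)=2^{|j|}\hat\chi(2^{-j}\tau)\psi(\tau)$. Since $\hat\chi(0)=0$ and $\hat\chi$ is Schwartz, the $\chi^j$ have uniformly bounded Schwartz seminorms. So the two cases apply to them with a uniform constant.

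We have $\chi_t=\sum_j2^{-|j|}(\chi^j)_{2^jt}$. The convergence is uniform, because the Fourier transforms converge in $L_1$. Minkowski's inequality finishes the proof, since $\sum_j2^{-|j|}2^{j\alpha(d-1)/d}<\infty$. ∎

*Proof of Lemma 3.3.* Summing (7) over slabs of width $h$ gives $0\le F_q\lesssim h^{\alpha-1}$ on $\Omega_T$. So $\beta_T\lesssim h^{\alpha-1}$. Since $h\ge\rho^2$ and $\alpha\le1$, we get $b_T\lesssim\rho^{2\alpha}$.

Now fix $q$ and $\sigma$. In the variables $(t/h,\,v/\sigma,\,c/h)$, the sets $\Omega_T$ are translates of one bounded convex domain in $\mathbb R^{d+1}$, and they have bounded overlap. Since $2d>d+1$, the Sobolev and Poincaré inequalities bound $\beta_T$ by a constant times the sum of the $L_d(\Omega_T)$ norms of the first and second derivatives of $F_q$ in these variables.

On a kernel $\chi_t(c+v\cdot(u-u_q)-z)$, the rescaled derivatives act by
$$h\partial_c\chi_t=\frac ht(\chi')_t,\qquad \sigma\partial_{v_i}\chi_t=\frac ht\cdot\frac{(u-u_q)_i}{\rho}(\chi')_t,\qquad h\partial_t\chi_t=-\frac ht\big((y\chi(y))'\big)_t.$$
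Each new kernel has integral zero, and $|(u-u_q)_i|/\rho\le1$ on $q$. So every first or second derivative of $F_q$ is a sum of $O(1)$ terms. Each term is a bounded function of $t$ times $J/|q|$, with $J$ as in Lemma A.1 and a kernel from a fixed finite list.

Sum over all plates with the given $q$ and $\sigma$. The variable $t/h$ ranges over $[1,8]$, and the other variables contribute the Jacobian $1/(\sigma^{d-1}h)=|q|/h^d$. Lemma A.1 gives
$$\sum_T\beta_T^d\ \lesssim\ \frac{|q|}{h^d}\cdot|q|^{-d}\cdot|q|^{d-2}h^{\alpha(d-1)}M_q\ =\ \rho^{1-d}\,h^{\alpha(d-1)-d}M_q.$$
Next sum over the cubes of side $\rho$, for which $\sum_qM_q=1$, and over dyadic $h\ge\rho^2$. The exponent of $h$ is negative, so $h=\rho^2$ dominates. Multiplying by $\rho^{2d}$ gives
$$\sum_{T\text{ of side }\rho}b_T^d\ \lesssim\ \rho^{2d}\,\rho^{1-d}\,\rho^{2\alpha(d-1)-2d}\ =\ \rho^{(2\alpha-1)(d-1)}.\qquad∎$$
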